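# On the Q-Superlinear Convergence of Quasi-Newton Interior-Point Methods without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martinez, Parada, and Tapia characterized Q-superlinear convergence of a primal-dual quasi-Newton interior-point method under linear independence, second-order sufficiency, strict complementarity, and restrictions on the centering and steplength parameters. For convergent runs of the same method we give necessary and sufficient conditions that need neither strict complementarity nor these restrictions. For the variables $(x,z)$ and $(x,y,z)$ we assume that the limit is a semistable Karush-Kuhn-Tucker point. For the primal variable $x$ alone we assume second-order sufficiency and convergence of the multiplier estimates, but no constraint qualification. We also show that the conditions can be met when strict complementarity fails. With suitably constructed Hessian approximations and parameters, this happens at every such solution in two or more variables that satisfies linear independence and strong second-order sufficiency. In an explicit example it happens with exact Hessians, at a Q-quadratic rate.

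**Keywords:** Interior-point methods, quasi-Newton methods, strict complementarity, superlinear convergence, Dennis-Moré condition, Boggs-Tolle-Wang condition.

**Abbreviated Title:** Superlinear convergence without strict complementarity.

**AMS subject classifications:** 65K05, 90C51, 90C53.

## 1 Introduction.

The theorem proved by Dennis and Moré [3] in 1974 says that a quasi-Newton iteration converging to a regular root is Q-superlinear exactly when its matrices become accurate along the steps. In 1982 Boggs, Tolle, and Wang [1] found the counterpart for equality constrained optimization. There only a projection of the Hessian error matters, and the conclusion concerns the primal variable $x$ alone; see also Stoer and Tapia [13].

For sequential quadratic programming (SQP) the hypotheses have since been weakened considerably. In 1994 Bonnans [2] treated inequalities without strict complementarity. In 2010 Fernández, Izmailov, and Solodov [7] dispensed with constraint qualifications and studied perturbed SQP steps. In 2026 Wu, Wang, and Hu [16] gave a necessary and sufficient condition for primal superlinear convergence of such perturbed iterations.

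A primal-dual interior-point method carries multipliers $y$ for the equalities and $z$ for the bounds $x\ge0$. Its local theory was developed by El-Bakry, Tapia, Tsuchiya, and Zhang [5] and by Yamashita and Yabe [18]. Martinez, Parada, and Tapia [9, Theorem 5.1] characterized Q-superlinear convergence of the quasi-Newton version in $(x,y,z)$ and in $(x,z)$. They reported that they could not treat $x$ alone without unwanted assumptions. Yabe and Yamashita [17] independently obtained a more general condition for a part of the variables. These results assume strict complementarity and linear independence, and they restrict the parameters in advance.

The SQP theory does not remove these hypotheses. An interior-point step can be written as a perturbed SQP step once the multipliers of the inactive bounds are reset to zero. But the criterion of [16] then has the complementarity residual of the new iterate as one of its terms. One still has to find out what this demands of the centering parameter, the steplength, and the matrix.

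There was also reason to doubt that anything remains to be characterized when strict complementarity fails. For degenerate linear complementarity problems, Monteiro and Wright [11] showed that a large class of Newton interior-point methods cannot be superlinear, and El-Bakry, Tapia, and Zhang [6] determined the exact linear rate of the duality gap. Superlinear convergence was recovered by changing the method, as in Mizuno [10] and Sturm [14].

We keep the method of [9] unchanged and, like its authors, consider convergent runs. Our results are the following.

1. At a semistable limit, four explicit conditions are necessary and sufficient for Q-superlinear convergence in $(x,z)$, and likewise in $(x,y,z)$. The same quantities characterize every Q-order in $(1,2]$ (Theorem 5.1). This contains the theorem of [9] and shows that its Q-linear convergence hypothesis can be deleted (Corollary 5.2).
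2. Under second-order sufficiency and convergence of the multiplier estimates, a weighted Boggs-Tolle-Wang condition characterizes Q-superlinear convergence in $x$ alone (Theorem 5.4). Neither strict complementarity nor a constraint qualification is used.
3. At a semistable limit where strict complementarity fails, the usual centrality conditions exclude primal-dual Q-superlinear convergence for all choices of the matrices (Corollary 5.3). Without those conditions it can occur. Under linear independence and strong second-order sufficiency, it is attainable in $(x,z)$ with matrices tending to the true Hessian exactly when there are at least two variables (Theorem 6.1). In an example, Newton's method itself is Q-quadratic from an open set of starting points (Theorem 6.2).

Section 2 contains two general lemmas, and Section 3 states the method. In Section 4 we find quantities equivalent to the error of the new iterate. The characterizations follow in Section 5. Section 6 constructs superlinearly convergent runs at degenerate solutions.

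## 2 Tools for the characterization.

Norms are Euclidean unless marked otherwise. We write $a_k=o(b_k)$ if $\|a_k\|\le c_kb_k$ for large $k$, with $c_k\to0$. For a sequence $u_k\to u^*$ put

$$E_k=\|u_k-u^*\|,\qquad S_k=\|u_{k+1}-u_k\|. \tag{2.1}$$

Q-superlinear convergence means $E_{k+1}=o(E_k)$. The first lemma isolates the standard argument of Dennis and Moré.

**Lemma 2.1.** *Let $u_k\to u^*$ and $\rho_k\ge0$. Suppose that for some constant $C$ and all large $k$,*

$$E_{k+1}\le C\rho_k+\kappa_k,\qquad \rho_k\le CE_{k+1}+\kappa_k, \tag{2.2}$$

*where $\kappa_k=o(E_k+S_k)$. Then $E_{k+1}=o(E_k)$ if and only if $\rho_k=o(S_k)$. If $\kappa_k=O((E_k+S_k)^2)$ and $1<p\le2$, then $E_{k+1}=O(E_k^p)$ if and only if $\rho_k=O(S_k^p)$.*

**Proof.** We have $|S_k-E_k|\le E_{k+1}$. If $E_{k+1}=o(E_k)$, then $S_k=(1+o(1))E_k$, and the second inequality gives $\rho_k=o(S_k)$. If $\rho_k=o(S_k)$, the first gives $E_{k+1}=o(E_k+E_{k+1})$, hence $E_{k+1}=o(E_k)$.

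Each of the two statements of order $p$ therefore implies $S_k=(1+o(1))E_k$ and $\kappa_k=O(E_k^2)$. The other statement then follows from (2.2). $\square$

The second lemma will take the place of a constraint qualification. It rests on a theorem of Stewart [12] and Todd [15]: *if $V$ has full column rank, the matrices $V(V^T\Omega V)^{-1}V^T\Omega$ are bounded uniformly over all positive diagonal matrices $\Omega$.*

Let $A$ be an $n\times m$ matrix of any rank, let $G$ be symmetric, and let $\Theta_k$ be positive diagonal matrices. Define weights and seminorms by

$$W_k=(I+\Theta_k)^{-1},\qquad |v|_k=\min_{\xi\in\mathbf R^m}\|W_k(v+A\xi)\|. \tag{2.3}$$

Since $W_k\Theta_k=I-W_k$, we have

$$|v|_k\le\|W_kv\|\le\|v\|,\qquad |(G+\Theta_k)\eta|_k\le(\|G\|+1)\|\eta\|. \tag{2.4}$$

**Lemma 2.2.** *Let $B$ and $D$ be disjoint index sets, with $(\Theta_k)_{ii}\to\infty$ for $i\in B$. Assume that $\eta^TG\eta>0$ for all $\eta\ne0$ with $A^T\eta=0$, $\eta_B=0$, and $\eta_D\ge0$. Then there is $c>0$ such that, for all large $k$,*

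$$c\|\eta\|\le|(G+\Theta_k)\eta|_k+\|A^T\eta\|\quad\text{whenever }\eta_D\ge0. \tag{2.5}$$

**Proof.** Otherwise, along a subsequence, there are unit vectors $\eta_k\to\eta$ and vectors $\xi_k$ such that $\eta_D\ge0$, $A^T\eta=0$, and

$$q_k=W_k\big((G+\Theta_k)\eta_k+A\xi_k\big)\to0.$$

Let the columns of $V$ be a basis of the null space of $A^T$, and put

$$\Pi_k=V(V^TW_k^{-1}V)^{-1}V^T,\qquad Q_k=\Pi_kW_k^{-1}.$$

Then $\Pi_kA=0$ and $Q_k\eta=\eta$, and $\{Q_k\}$ is bounded by the Stewart-Todd theorem. From $G+\Theta_k=W_k^{-1}-(I-G)$ we obtain

$$p_k:=\Pi_k(I-G)\eta_k=Q_k(\eta_k-q_k)=\eta+Q_k(\eta_k-\eta-q_k)\to\eta.$$

The identity $\Pi_kW_k^{-1}\Pi_k=\Pi_k$ gives $\|p_k\|^2+p_k^T\Theta_kp_k=p_k^T(I-G)\eta_k$. Hence $p_k^T\Theta_kp_k\to-\eta^TG\eta$, so $\eta^TG\eta\le0$. Since $p_k^T\Theta_kp_k$ is bounded, also $\eta_B=0$. This contradicts the assumption on $G$. $\square$

## 3 The quasi-Newton interior-point method.

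Let $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^m$ be twice continuously differentiable. Our problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0. \tag{3.1}$$

Write $w=(x,y,z)$, $l(w)=f(x)+y^Th(x)-z^Tx$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e=(1,\dots,1)^T$. The Karush-Kuhn-Tucker (KKT) system is

$$F(w)=\big(\nabla_xl(w),\,h(x),\,XZe\big)=0,\qquad (x,z)\ge0. \tag{3.2}$$

A solution $w^*$ of (3.2) divides the indices into

$$B=\{i:z_i^*>0\},\qquad N=\{i:x_i^*>0\},\qquad D=\{i:x_i^*=z_i^*=0\}.$$

We call $w^*$ degenerate if $D\neq\emptyset$. Subscripts $k$ and $*$ on a function indicate its value at the $k$th iterate and at the solution, and $G_*=\nabla_x^2l(w^*)$. Minima of vectors are taken componentwise. Each result will say which of the following assumptions it uses.

**A1.** (Existence) $w^*$ satisfies (3.2).

**A2.** (Smoothness) The Hessians of $f$ and of each $h_j$ at $x$ differ from their values at $x^*$ by $O(\|x-x^*\|)$.

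**A3.** (Linear independence) The gradients of the active constraints are independent. Equivalently, the rows of $\nabla h_*$ indexed by $N$ have rank $m$.

**A4.** (Second-order sufficiency) $\eta^TG_*\eta>0$ for all $\eta\neq0$ with $\nabla h_*^T\eta=0$, $\eta_B=0$, and $\eta_D\ge0$.

**A5.** (Strict complementarity) $D=\emptyset$.

**A6.** (Semistability, in the sense of Bonnans [2]) The only solution $(\eta,\xi,\zeta)$ of the following system is zero:

$$G_*\eta+\nabla h_*\xi-\zeta=0,\quad\nabla h_*^T\eta=0,\quad\eta_B=0,\quad\zeta_N=0,\quad\min(\eta_D,\zeta_D)=0.$$

The theorem of [9] assumes A1–A5. Assumption A6 already follows from A4 and uniqueness of the multipliers, and hence from A3 and A4. Indeed, a solution of the system has $\eta^TG_*\eta=\eta^T\zeta=0$, so $\eta=0$ by A4. Then $(y^*+t\xi,z^*+t\zeta)$ is a multiplier for small $t>0$, so $(\xi,\zeta)=0$.

Under A6 the matrix $\nabla h_*$ has full column rank. The orthogonal projector $P(x)$ onto the null space of $\nabla h(x)^T$ is then Lipschitz near $x^*$.

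**Algorithm 1** ([9]). Start from $w_0$ with $(x_0,z_0)>0$. For $k=0,1,\dots$:

*Step 1.* Select a matrix $G_k$ and a number $\mu_k\ge0$.

*Step 2.* Find a solution $\Delta w_k=(\Delta x_k,\Delta y_k,\Delta z_k)$ of

$$M_k\Delta w_k=-F(w_k)+(0,0,\mu_ke),\qquad M_k=\begin{pmatrix}G_k&\nabla h_k&-I\\ \nabla h_k^T&0&0\\ Z_k&0&X_k\end{pmatrix}. \tag{3.3}$$

*Step 3.* Let $\bar\alpha_k$ be the largest $\alpha\in(0,1]$ with $(x_k,z_k)+\alpha(\Delta x_k,\Delta z_k)\ge0$. Select $\tau_k\in(0,1)$, put $\alpha_k=\tau_k\bar\alpha_k$, and select $\alpha_{ky}\in\{\alpha_k,1\}$.

*Step 4.* Set $w_{k+1}=w_k+(\alpha_k\Delta x_k,\ \alpha_{ky}\Delta y_k,\ \alpha_k\Delta z_k)$.

We do not require $\{G_k\}$ to be bounded or $M_k$ to be nonsingular. Put

$$s_k=x_{k+1}-x_k,\qquad\varepsilon_k=x_k-x^*,\qquad\delta_k=z_k-z^*,\qquad y_k^+=y_k+\Delta y_k.$$

Let $g_k=\nabla_xl(x_k,y_k,z_k)$ if $\alpha_{ky}=\alpha_k$, and $g_k=\nabla_xl(x_k,y_{k+1},z_k)$ if $\alpha_{ky}=1$. Multiplying the three block rows of (3.3) by $\alpha_k$ gives

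$$\nabla_xl(x_k,y_{k+1},z_{k+1})+G_ks_k=(1-\alpha_k)g_k, \tag{3.4}$$

$$\nabla h_k^Ts_k=-\alpha_kh_k, \tag{3.5}$$

$$z_{k,i}x_{k+1,i}+x_{k,i}z_{k+1,i}=(2-\alpha_k)x_{k,i}z_{k,i}+\alpha_k\mu_k,\qquad i=1,\dots,n. \tag{3.6}$$

Identity (3.6) is the familiar relation between the Tapia indicators $x_{k+1,i}/x_{k,i}$ and $z_{k+1,i}/z_{k,i}$; see [6].

## 4 Equivalent measures of the error.

We treat two cases together.

- In the *pair case*, $u_k=(x_k,z_k)$ and $T_k=P_k$.
- In the *triple case*, $u_k=w_k$ and $T_k=I$.

In both, $E_k$ and $S_k$ are given by (2.1). Put

$$d_k=(G_k-G_*)s_k-(1-\alpha_k)g_k$$

and

$$\rho_k=\|T_kd_k\|+(1-\alpha_k)\big(\|h_k\|+\|\min(x_k,z_k)\|\big)+\sum_{i=1}^n\frac{\alpha_k\mu_k}{x_{k,i}+z_{k,i}}+\sum_{i\in D}\min(x_{k,i},z_{k,i}). \tag{4.1}$$

At a degenerate solution $F'(w^*)$ is singular, so the reduction to a regular equation used in [9] is unavailable. We use the linearized KKT residual instead, as is customary in SQP theory [2, 7].

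**Proposition 4.1.** *Assume A1, A2, A6, and $u_k\to u^*$. Then (2.2) holds for the quantity (4.1), with $\kappa_k=O((E_k+S_k)^2)$.*

**Proof.** Write $\nu_k=(E_k+S_k)^2$. Let $T_*$ be $P_*$ or $I$, according to the case, and define

$$\Phi=\|T_*(G_*\eta+\nabla h_*\xi-\zeta)\|+\|\nabla h_*^T\eta\|+\|\eta_B\|_1+\|\zeta_N\|_1+\|\min(\eta_D,\zeta_D)\|_1.$$

This is a function of $(\eta,\zeta)$ in the pair case and of $(\eta,\xi,\zeta)$ in the triple case. It is continuous and positively homogeneous, and by A6 it vanishes only at zero. Hence it lies between two positive multiples of the norm. We evaluate its terms at $u_{k+1}-u^*$.

By A2, $\nabla f_k+\nabla h_ky^*=z^*+G_*\varepsilon_k+O(\|\varepsilon_k\|^2)$. Thus (3.4) becomes

$$G_*\varepsilon_{k+1}+\nabla h_k(y_{k+1}-y^*)-\delta_{k+1}=-d_k+O(\|\varepsilon_k\|^2).$$

In the triple case replace $\nabla h_k$ by $\nabla h_*$. In the pair case multiply by $P_k$, which removes the term in $y$, and then replace $P_k$ by $P_*$ on the left. Either replacement costs $O(E_kE_{k+1})=O(\nu_k)$. So the first term of $\Phi$ is $\|T_kd_k\|+O(\nu_k)$.

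From (3.5),

$$\nabla h_*^T\varepsilon_{k+1}=(1-\alpha_k)h_k+O\big(\|\varepsilon_k\|(\|\varepsilon_k\|+\|s_k\|)\big). \tag{4.2}$$

So the second term is $(1-\alpha_k)\|h_k\|+O(\nu_k)$.

For the remaining terms put

$$\beta_{k,i}=\frac{\alpha_k\mu_k}{x_{k,i}+z_{k,i}}+\begin{cases}(1-\alpha_k)\min(x_{k,i},z_{k,i}),&i\notin D,\\ \min(x_{k,i},z_{k,i}),&i\in D.\end{cases}$$

Up to constant factors, $\rho_k$ equals $\|T_kd_k\|+(1-\alpha_k)\|h_k\|+\sum_i\beta_{k,i}$.

For $i\in B$, (3.6) reads

$$x_{k+1,i}=(1-\alpha_k)x_{k,i}+\frac{\alpha_k\mu_k}{z_{k,i}}-\frac{x_{k,i}(z_{k+1,i}-z_{k,i})}{z_{k,i}}.$$

The last term is $O(\nu_k)$. For large $k$ the sum of the first two lies in $[\beta_{k,i},2\beta_{k,i}]$. The same argument applies to $z_{k+1,i}$ for $i\in N$.

For $i\in D$, divide (3.6) by $x_{k,i}+z_{k,i}$. The left side becomes a convex combination of $x_{k+1,i}$ and $z_{k+1,i}$, which are positive components of $u_{k+1}-u^*$. Therefore

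$$\min(x_{k+1,i},z_{k+1,i})\le\frac{(2-\alpha_k)x_{k,i}z_{k,i}+\alpha_k\mu_k}{x_{k,i}+z_{k,i}}\le E_{k+1}. \tag{4.3}$$

The middle expression lies in $[\beta_{k,i}/2,\,2\beta_{k,i}]$.

Adding these estimates with the left inequality of (4.3) gives $\Phi(u_{k+1}-u^*)=O(\rho_k+\nu_k)$. Using the right inequality instead gives $\rho_k=O(\Phi(u_{k+1}-u^*)+E_{k+1}+\nu_k)$. Since $\Phi$ is equivalent to the norm, (2.2) follows. $\square$

We turn to $x$ alone. From now on $\Theta_k=X_k^{-1}Z_k$ and $A=\nabla h_*$ in (2.3), so that

$$|v|_k=\min_\xi\big\|X_k(X_k+Z_k)^{-1}(v+\nabla h_*\xi)\big\|. \tag{4.4}$$

Let $z_k^D$ agree with $z_k$ on $D$ and vanish elsewhere. Define

$$v_k=(G_k-G_*)\Delta x_k+(1-\alpha_k)(G_*+\Theta_k)\Delta x_k-z_k^D-\mu_kX_k^{-1}e. \tag{4.5}$$

**Proposition 4.2.** *Assume A1, A2, A4, and $(x_k,y_k^+,z_k)\to w^*$. Then (2.2) holds for the sequence $\{x_k\}$, with $|v_k|_k+(1-\alpha_k)\|h_k\|$ in place of $\rho_k$ and with $\kappa_k=o(\|\varepsilon_k\|+\|s_k\|)$.*

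**Proof.** Eliminating $\Delta z_k$ from (3.3) gives

$$(G_k+\Theta_k)\Delta x_k-\mu_kX_k^{-1}e+\nabla f_k+\nabla h_ky_k^+=0.$$

Because $y_k^+\to y^*$,

$$\nabla f_k+\nabla h_ky_k^+=z^*+G_*\varepsilon_k+\nabla h_*(y_k^+-y^*)+o(\|\varepsilon_k\|).$$

Also $v_k=(G_k+\Theta_k)\Delta x_k-(G_*+\Theta_k)s_k-z_k^D-\mu_kX_k^{-1}e$. These three relations yield

$$(G_*+\Theta_k)\varepsilon_{k+1}+v_k+\nabla h_*(y_k^+-y^*)=\Theta_k\varepsilon_k-z_k^D-z^*+o(\|\varepsilon_k\|).$$

The $i$th component of $W_k(\Theta_k\varepsilon_k-z_k^D-z^*)$ is zero for $i\in D$. It equals

$$\frac{\varepsilon_{k,i}(z_{k,i}-z_i^*)}{x_{k,i}+z_{k,i}}\qquad\text{for }i\in B\cup N.$$

These denominators have positive limits, so the vector is $o(\|\varepsilon_k\|)$. Consequently

$$|(G_*+\Theta_k)\varepsilon_{k+1}|_k=|v_k|_k+o(\|\varepsilon_k\|). \tag{4.6}$$

Now $(\varepsilon_{k+1})_D\ge0$, and $(\Theta_k)_{ii}\to\infty$ for $i\in B$. By Lemma 2.2 and (2.4), the quantity $|(G_*+\Theta_k)\varepsilon_{k+1}|_k+\|\nabla h_*^T\varepsilon_{k+1}\|$ lies between two positive multiples of $\|\varepsilon_{k+1}\|$. Substituting (4.6) and (4.2) finishes the proof. $\square$

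## 5 Characterizations of Q-superlinear convergence.

Recall that $T_k=P_k$ when $u_k=(x_k,z_k)$, that $T_k=I$ when $u_k=(x_k,y_k,z_k)$, and that $S_k=\|u_{k+1}-u_k\|$.

**Theorem 5.1.** *Let $\{w_k\}$ be generated by Algorithm 1, and assume A1, A2, and A6. In either case suppose that $u_k\to u^*$. The convergence is Q-superlinear if and only if all of the following hold:*

*(i) $\ T_k\big[(G_k-G_*)s_k-(1-\alpha_k)g_k\big]=o(S_k)$;*

*(ii) $\ (1-\alpha_k)\big(\|h_k\|+\|\min(x_k,z_k)\|\big)=o(S_k)$;*

*(iii) $\ \alpha_k\mu_k/(x_{k,i}+z_{k,i})=o(S_k)$ for every $i$;*

*(iv) $\ \min(x_{k,i},z_{k,i})=o(S_k)$ for every $i\in D$.*

*For $1<p\le2$, we have $E_{k+1}=O(E_k^p)$ if and only if (i)–(iv) hold with $O(S_k^p)$ in place of $o(S_k)$.*

**Proof.** The four conditions correspond to the four nonnegative terms of (4.1). Apply Proposition 4.1 and Lemma 2.1. $\square$

In the pair case nothing is assumed about $\{y_k\}$. We next compare the theorem with the condition of [9], namely

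$$T_k(G_k-G_*)s_k=o(S_k). \tag{5.1}$$

**Corollary 5.2.** *Let the hypotheses of Theorem 5.1 hold.*

*(a) If $\alpha_k\to1$, the convergence is Q-superlinear if and only if (5.1), (iii), and (iv) hold.*

*(b) If A5 holds and $\tau_k\to1$, the convergence is Q-superlinear if and only if (5.1) holds and $\mu_k=o(S_k)$. If in addition $\mu_k=o(E_k+S_k)$, then (5.1) alone is necessary and sufficient.*

**Proof.** The quantities $T_kg_k$, $h_k$, and $\min(x_k,z_k)$ are $O(E_k+S_k)$. For $T_kg_k$ in the pair case, use $P_kg_k=P_k\nabla_xl(x_k,y^*,z_k)$. If $\alpha_k\to1$, the terms of (4.1) containing $1-\alpha_k$ can therefore be moved into $\kappa_k$. Lemma 2.1 gives (a).

For (b) we first show that $\alpha_k\to1$. If $\alpha_k<\tau_k$, the step multiplies some component of $(x_k,z_k)$ by exactly $1-\tau_k$. For large $k$ this component must have limit zero. By A5 its partner has a positive limit, and so is multiplied by $1+o(1)$. By (3.6) the two factors sum to at least $2-\alpha_k$. Thus $1-\alpha_k\le1-\tau_k+o(1)$, and $\alpha_k\to1$.

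Now (iv) is void and (iii) says $\mu_k=o(S_k)$. If $\mu_k=o(E_k+S_k)$, this term too can be moved into $\kappa_k$. $\square$

In [9] one has $\tau_k\to1$ and $\mu_k=\sigma_kR_k$ with $\sigma_k\to0$. There $R_k$ is bounded by a multiple of $S_k$, or of a locally Lipschitz residual that vanishes at $u^*$. Both choices give $\mu_k=o(E_k+S_k)$. Part (b) therefore contains both assertions of [9, Theorem 5.1], without the Q-linear convergence assumed there for the second choice.

Condition (iv) says that the two members of a degenerate pair cannot both be as large as the step. Centrality forces them to be, which leads to a quasi-Newton counterpart of the negative results in [6, 11].

**Corollary 5.3.** *Assume A1, A2, A6, and $w_k\to w^*$. Suppose that for some $i\in D$, some $\gamma>0$, and all large $k$,*

$$x_{k,i}z_{k,i}\ge\gamma\big(x_k^Tz_k+\|\nabla_xl(w_k)\|^2+\|h_k\|^2\big). \tag{5.2}$$

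*Then $\liminf E_{k+1}/E_k>0$ in both cases, however $G_k$, $\mu_k$, and $\tau_k$ are chosen.*

**Proof.** Evaluating the function $\Phi$ of the triple case at $w_k-w^*$ gives

$$\|w_k-w^*\|=O\big(\|\nabla_xl(w_k)\|+\|h_k\|+\|\min(x_k,z_k)\|\big)+O(\|w_k-w^*\|^2).$$

Since $\|\min(x_k,z_k)\|^2\le x_k^Tz_k$, (5.2) implies $x_{k,i}z_{k,i}\ge cE_k^2$ for some $c>0$ and all large $k$. Also $0<x_{k,i}+z_{k,i}\le2E_k$. So (4.3) gives $E_{k+1}\ge cE_k/2$. $\square$

The centrality conditions used for globalization in [5] imply (5.2) near the solution. They bound each $x_iz_i$ below by a multiple of $x^Tz$, and $x^Tz$ below by a multiple of $\|(\nabla_xl,h)\|$.

Our second characterization involves the primal step alone on its right side.

**Theorem 5.4.** *Let $\{w_k\}$ be generated by Algorithm 1. Assume A1, A2, A4, and $(x_k,y_k^+,z_k)\to w^*$. Then $x_k\to x^*$ Q-superlinearly if and only if*

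$$|v_k|_k+(1-\alpha_k)\|h_k\|=o(\|x_{k+1}-x_k\|), \tag{5.3}$$

*where $|\cdot|_k$ and $v_k$ are given by (4.4) and (4.5). If $\alpha_k\to1$, this is equivalent to*

$$\big|(G_k-G_*)\Delta x_k-z_k^D-\mu_kX_k^{-1}e\big|_k=o(\|\Delta x_k\|). \tag{5.4}$$

**Proof.** Proposition 4.2 and Lemma 2.1 give the first assertion. By (2.4) and $h_k=-\nabla h_k^T\Delta x_k$, the left sides of (5.3) and (5.4) differ by $O((1-\alpha_k)\|\Delta x_k\|)$. Since $s_k=\alpha_k\Delta x_k$, the second assertion follows. $\square$

The hypothesis $y_k^+\to y^*$ follows from $y_k\to y^*$ whenever $\alpha_{ky}$ is bounded away from zero. In particular it holds in the setting of [9].

If $x^*>0$, the weights tend to the identity, and $|v|_k$ is equivalent to the length of the projection of $v$ onto the null space of $\nabla h_*^T$. With $\mu_k=o(\|\Delta x_k\|)$, condition (5.4) is then that of Boggs, Tolle, and Wang. In general, (5.4) describes exactly how $z_k$ and $\mu_k$ affect the primal rate.

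The proofs of Theorems 5.1 and 5.4 use Step 3 only through $0<\alpha_k\le1$, $\alpha_{ky}\in\{\alpha_k,1\}$, and $(x_k,z_k)>0$. Both theorems therefore remain valid if a line search shortens the step.

## 6 Superlinear convergence at degenerate solutions.

By (3.6), one step cannot reduce both members of a pair by more than half. It can reduce one of them drastically, however, and the next step can reduce the other. We show that this alternation is compatible with one-step Q-superlinear convergence.

The first construction uses knowledge of the solution. It is an existence result, not a proposal for an algorithm.

**Theorem 6.1.** *Assume A1–A3 and $D\ne\emptyset$. Assume also the strong second-order condition: $\eta^TG_*\eta>0$ for all $\eta\ne0$ with $\nabla h_*^T\eta=0$ and $\eta_B=0$.*

*(a) If $n\ge2$, there is a run of Algorithm 1 along which $x_k$, $(x_k,z_k)$, and $w_k$ all converge Q-superlinearly to $x^*$, $(x^*,z^*)$, and $w^*$. It has nonsingular $M_k$, symmetric $G_k\to G_*$, $\tau_k\to1$, $\alpha_k\to1$, and $0<\mu_k=o(\|F(w_k)\|)$.*

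*(b) If $n=1$, there is no run with $G_k\to G_*$ along which $(x_k,z_k)\to(x^*,z^*)$ Q-superlinearly.*

**Proof.** Throughout, $E_k$ is the error in $(x,z)$.

*Reduction of (a).* Suppose we have positive $(x_k,z_k)\to(x^*,z^*)$ and parameters $\mu_k>0$ and $0<\alpha_k\le\tau_k<1$, with $\alpha_k\to1$, such that

- (R1) equations (3.5) and (3.6) hold;
- (R2) $(x_{k+1},z_{k+1})\ge(1-\tau_k)(x_k,z_k)$, with equality in some component;
- (R3) $E_{k+1}=o(E_k)$ and $E_k=O(\|\varepsilon_k\|)$.

Put $y_k=y^*$ and $\Delta w_k=(w_{k+1}-w_k)/\alpha_k$. By (R1) the last two block rows of (3.3) hold. By (R2), $\bar\alpha_k=\alpha_k/\tau_k$, as Step 3 requires. By (R3) all three sequences converge Q-superlinearly, and

$$s_k=-\varepsilon_k+o(E_k),\quad z_{k+1}-z_k=-\delta_k+o(E_k),\quad\alpha_k\nabla_xl(w_k)=G_*\varepsilon_k-\delta_k+o(E_k).$$

Hence $q_k:=z_{k+1}-z_k-\alpha_k\nabla_xl(w_k)-G_*s_k=o(\|s_k\|)$. Define $G_k$ by the Powell symmetric Broyden formula (see [4]),

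$$G_k=G_*+\frac{q_ks_k^T+s_kq_k^T}{\|s_k\|^2}-\frac{(q_k^Ts_k)\,s_ks_k^T}{\|s_k\|^4}. \tag{6.1}$$

Then $G_k\to G_*$, and $G_ks_k=G_*s_k+q_k$, which is the first block row of (3.3).

A null vector $(\eta,\xi,\zeta)$ of $M_k$ satisfies $\nabla h_k^T\eta=0$ and $\eta^T(G_k+\Theta_k)\eta=0$. If $\eta\ne0$ for infinitely many $k$, normalization gives a unit limit $\eta$ with $\nabla h_*^T\eta=0$, $\eta_B=0$, and $\eta^TG_*\eta\le0$. This is excluded. So for large $k$ we have $\eta=0$, then $\zeta=0$, and $\xi=0$ by A3. Discarding finitely many iterates gives the required run, provided that $\mu_k=o(\|F(w_k)\|)$.

*The degenerate pairs.* For a large integer $K$ put

$$\lambda_k=\frac1{k+K},\qquad\theta_0=K^{-2},\qquad\theta_{k+1}=\lambda_k\theta_k,\qquad\alpha_k=1-\lambda_k.$$

Let $a_k=\theta_{k+1}^2/2$ and $b_0=\theta_0^2$, and define recursively

$$\tau_k=1-\frac{a_{k+1}}{b_k},\qquad\mu_k=\lambda_ka_kb_k,\qquad b_{k+1}=(1-\alpha_k+\tau_k+\alpha_k\lambda_k)\,a_k. \tag{6.2}$$

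We claim that $\theta_k^2/2\le b_k\le\theta_k^2$. If this holds at $k$, then $0<1-\tau_k\le\lambda_k^2\lambda_{k+1}^2\le\lambda_k/2$. Thus $\alpha_k\le\tau_k$ and $a_k\le b_{k+1}\le2a_k$, which is the claim at $k+1$.

For each $i\in D$ let $(x_{k,i},z_{k,i})$ be alternately $(b_k,a_k)$ and $(a_k,b_k)$. By (6.2),

$$a_ka_{k+1}+b_kb_{k+1}=(2-\alpha_k)a_kb_k+\alpha_k\mu_k,$$

so (3.6) holds on $D$. So does (R2), with equality in the component of size $b_k$. Since $a_kb_k$ is a component of $F(w_k)$, we have $\mu_k\le\lambda_k\|F(w_k)\|$.

If $D$ contains every index, then $m=0$ by A3. Give indices 1 and 2 opposite phases. Then $\|\varepsilon_k\|\ge b_k$ and $E_k=O(\theta_k^2)$, so (R3) holds and this case is complete.

*The other pairs.* Suppose now that $B\cup N\neq\emptyset$, and let $\chi$ be the indicator vector of this set. Put $x_{0,i}=x_i^*+\theta_0$ on $B\cup N$ and $z_{0,i}=\theta_0$ on $N$. On $B$ put

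$$z_{k,i}=z_i^*,\qquad x_{k+1,i}=\lambda_kx_{k,i}+\alpha_k\mu_k/z_i^*,$$

which satisfies (3.6) and the inequalities of (R2).

Write $\varepsilon_{k+1}=\lambda_k\varepsilon_k+\omega_k$. The components of $\omega_k$ in $B\cup D$ are already fixed and are $O(\theta_k^2)$. Equation (3.5) becomes

$$\nabla h_k^T\omega_k=\alpha_k(\nabla h_k^T\varepsilon_k-h_k).$$

As long as $\|\varepsilon_k/\theta_k-\chi\|\le1/2$, the right side is $O(\theta_k^2)$. By A3 we can then solve for $(\omega_k)_N=O(\theta_k^2)$, with constants independent of $k$ and of large $K$. Thus

$$\frac{\varepsilon_{k+1}}{\theta_{k+1}}-\frac{\varepsilon_k}{\theta_k}=O\Big(\frac{\theta_k}{\lambda_k}\Big),\qquad\sum_k\frac{\theta_k}{\lambda_k}\le\sum_k(k+K)K^{-2-k}=O(1/K).$$

Since $\varepsilon_0/\theta_0-\chi=O(\theta_0)$, induction shows that $\|\varepsilon_k/\theta_k-\chi\|\le1/2$ for all $k$ when $K$ is large. In particular $(x_k)_N$ stays close to $x_N^*>0$ and satisfies the inequalities of (R2).

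Finally, for $i\in N$, (3.6) prescribes

$$z_{k+1,i}=\Big(\lambda_k-\frac{s_{k,i}}{x_{k,i}}\Big)z_{k,i}+\frac{\alpha_k\mu_k}{x_{k,i}}.$$

The factor in parentheses is $\lambda_k(1+O(\theta_k/\lambda_k))\ge\lambda_k/2\ge1-\tau_k$, which gives positivity and (R2). Moreover

$$\frac{z_{k+1,i}}{\theta_{k+1}}\le\Big(1+O\Big(\frac{\theta_k}{\lambda_k}\Big)\Big)\frac{z_{k,i}}{\theta_k}+O\Big(\frac{\theta_k}{\lambda_k}\Big),$$

so $z_{k,i}=O(\theta_k)$. Hence $\theta_k/2\le\|\varepsilon_k\|\le E_k=O(\theta_k)$. This gives (R3) and proves (a).

*Proof of (b).* Here $m=0$, $x^*=z^*=f'(0)=0$, and $G_*>0$. Suppose that $E_{k+1}=o(E_k)$. By (4.3), $\min(x_k,z_k)=o(E_k)$, so for large $k$ one of the two variables dominates. The step multiplies the dominant variable by $o(1)$. By (3.6) it multiplies the other by at least $1/2$.

If the same variable were dominant for all large $k$, the other would decrease at most geometrically, contrary to superlinear convergence. So infinitely often $z_k$ and $x_{k+1}$ are the dominant ones. For these $k$ we have $x_k=o(z_k)$, $x_k\le2x_{k+1}$, and $z_{k+1}=o(x_{k+1})$. Equation (3.4) reads

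$$f'(x_k)+G_ks_k-z_{k+1}=(1-\alpha_k)\big(f'(x_k)-z_k\big).$$

The left side is $(G_*+o(1))x_{k+1}>0$, while the right side is at most zero. This is a contradiction. $\square$

**Remark.** Both implications in [9, Theorem 5.1] become false if A5 is simply deleted. In the two runs below $\tau_k\to1$, $\mu_k=\sigma_k\|F(w_k)\|$ with $\sigma_k\to0$, and the convergence is at least Q-linear.

First take $f=x^2/2$, $G_k=1$, and $x_0=z_0$. Then $x_k=z_k$ and $x_{k+1}/x_k=1-\tau_k(1-\sigma_k)/2\to1/2$, although (5.1) holds.

Next take $f=\|x\|^2/2$ with $n=2$ and $m=0$. Use (6.2) with opposite phases, but with $\alpha_k=1/2$. The bounds on $b_k$ and properties (R1)–(R3) persist. When $x_k=(b_k,a_k)$, we have $s_k=-b_k(1,0)^T+o(b_k)$, and (3.4) requires $G_ks_k=-\tfrac12b_k(1,1)^T+o(b_k)$. Formula (6.1) provides such a matrix within $o(1)$ of the positive definite matrix $\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix}$, which takes the place of $G_*$ in that formula and in $q_k$. On the other steps interchange the coordinates. The run is Q-superlinear, yet $\|(G_k-G_*)s_k\|/S_k\to1/2$.

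The alternation does not depend on specially constructed matrices. In the next example the Hessian is exact, and the centering parameter is determined by the current linear system. For a choice of the centering parameter made in the same spirit, compare the largest step method of Gonzaga [8].

Let $n=2$ and $m=0$, write $r=x_1$ and $t=x_2-1$, and take

$$f(x)=\tfrac12(r^2+t^2)+rt^2+\tfrac23t^3-\tfrac83r^3. \tag{6.3}$$

At $x^*=(0,1)$, $z^*=0$ we have $G_*=I$. So A1–A4 hold, and $D=\{1\}$. Among the points with $0<t<\bar t$ and $0<z_2<t/10$, define the open sets

$$U_1=\{0<r<t^2/10,\ \ t/10<z_1<t\},\qquad U_2=\{0<z_1<t^2/10,\ \ 0.45\,t<r<0.55\,t\}.$$

**Theorem 6.2.** *Apply Algorithm 1 to (6.3) with $G_k=\nabla^2f(x_k)$ and $\tau_k=1-t_k^4$. Let $\mu_k$ be the value for which the full step sends the larger of $x_{k,1}$ and $z_{k,1}$ to zero. If $\bar t$ is small enough, then from every starting point in $U_1\cup U_2$ the run is well defined, $0<\mu_k=O(\|F(w_k)\|^3)$, and both $x_k\to x^*$ and $(x_k,z_k)\to(x^*,z^*)$ Q-quadratically.*

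**Proof.** For small $\bar t$ the Hessian is positive definite on $U_1\cup U_2$, so $M_k$ is nonsingular. Drop the index $k$, and mark the result of the full step by a plus sign. System (3.3) is

$$\begin{aligned}(1-16r)r^++2t\,t^+-z_1^+&=t^2-8r^2,\\ 2t\,r^++(1+2r+4t)t^+-z_2^+&=2t^2+2rt,\\ z_1r^++rz_1^+&=rz_1+\mu,\\ (1+t)z_2^+&=\mu+z_2(t-t^+).\end{aligned} \tag{6.4}$$

Put $\varphi=r/t$ and $\psi=z_2/t\in(0,0.1)$. All $O$-terms below are uniform on $U_1\cup U_2$.

On $U_1$ we impose $z_1^+=0$, so $\mu=z_1(r^+-r)$. Eliminating $\mu$ and $z_2^+$ leaves a linear system for $(r^+,t^+)$ with matrix $I+O(t)$. Its unique solution is

$$r^+=t^2+O(t^3),\qquad t^+=(2+\psi)t^2+O(t^3). \tag{6.5}$$

On $U_2$ we impose $r^+=0$, so $\mu=r(z_1^+-z_1)$. The system for $(z_1^+,t^+)$ has matrix $\operatorname{diag}(-1,1)+O(t)$. Its unique solution is

$$z_1^+=(8\varphi^2-1)t^2+O(t^3),\qquad t^+=(2+2\varphi+\psi)t^2+O(t^3). \tag{6.6}$$

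The two coefficients in (6.6) lie in $(0.62,1.42)$ and $(2.9,3.2)$, respectively.

In both cases the smaller of $r$ and $z_1$ is below $t^2/10$, so $0<\mu=O(t^3)$. The last equation of (6.4) gives $0<z_2^+=\psi t^2+O(t^3)$. The full step thus ends at a nonnegative point, so $\bar\alpha=1$ and $\alpha=1-t^4$.

The new iterate, which we mark by a prime, is positive and differs from the result of the full step by $O(t^5)$. For small $\bar t$ we get

$$t^2<t'<4t^2<\bar t,\qquad z_2'/t'\le0.05+O(t)<0.1.$$

The component that the full step sends to zero is now at most $t^5$, and $t^5<(t')^2/10$. From $U_1$, (6.5) puts $r'/t'$ within $O(t)$ of $[0.47,0.5]$. From $U_2$, (6.6) puts $z_1'/t'$ within $O(t)$ of $[0.19,0.49]$. Hence the iteration maps $U_1$ into $U_2$ and $U_2$ into $U_1$.

On both sets

$$t\le\|x-x^*\|\le\|(x,z)-(x^*,z^*)\|\le2t,\qquad \|F\|\ge\partial f/\partial x_2-z_2\ge0.9\,t.$$

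Together with $t'<4t^2$ and $\mu=O(t^3)$, this proves the theorem. $\square$

By Corollary 5.3, the runs of Theorems 6.1(a) and 6.2 violate (5.2) for every $\gamma>0$. In these cases it is the centrality requirement, and not the form of the primal-dual step, that would prevent superlinear convergence.
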